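\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
A Parallel Multi-Parameter ADMM Algorithm Whose Latency\\
Is Polynomial in the Number of Active-Set Errors
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a deterministic multi-parameter ADMM algorithm for convex problems with $m$ linear inequality constraints, warm-started from a guess of the active set alone. Suppose that the objective is strongly convex, that a KKT point exists, and that we know a bound $k$ on the number of errors in the guess and a bound $M$ on the optimal slacks and multipliers. The algorithm then reaches accuracy $\varepsilon$ in $O(k^2\log m\,\log(mM/\varepsilon))$ rounds, each made of $m$ parallel ADMM iterations. It needs no condition number, no nondegeneracy, and no estimate of any individual slack or multiplier. Strongly convex quadratic programs, and linear MPC problems in particular, can thus be solved with polynomial work in polylogarithmic parallel time, in exact arithmetic, whenever $k$ and $\log(M/\varepsilon)$ are polylogarithmic. We also prove two lower bounds for general, nonquadratic objectives accessed through the ADMM subproblem. Even randomized methods need $m^{\Omega(1)}$ subproblem solves when $k=1$, and parallelism cannot remove the polynomial dependence on $k$.
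\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) is a standard solver for Model Predictive Control (MPC), in large part because it can be warm-started~\cite{boyd,osqp}. From one sampling instant to the next, usually only a few constraints change status. Zaupa and Johansson~\cite{zj1} showed that an ADMM variant with one adaptive penalty per constraint converges superlinearly on box-constrained problems once the active set has been identified, and they reported low average and worst-case solve times. They left open what happens before identification. This is the phase that decides the latency of a controller, and it raises a basic question about warm starts: if the previous active set is wrong in only $k$ of $m$ places, how long does it take to correct it?

Active-set solvers such as qpOASES~\cite{qpoases} are built on the expectation that the answer is about $k$ steps, but we know of no bound polynomial in $k$ for them. Interior point methods take $O(\sqrt m\log(1/\varepsilon))$ consecutive steps~\cite{ma}, and their analysis does not benefit from a small $k$. Trying all corrections takes one parallel step, but $m^{\Theta(k)}$ work.

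In this paper, we show that the active set can be corrected in a number of parallel rounds that is quadratic in $k$ and only logarithmic in everything else. Given $k$ and a bound $M$ on the optimal slacks and multipliers, our algorithm solves a strongly convex problem with a KKT point to accuracy $\varepsilon$ in
\[
O\big(k^2\log m\,\log(mM/\varepsilon)\big)
\]
rounds of $m$ parallel ADMM iterations (Theorem~\ref{thm:main}). The penalties follow a familiar rule: increase them on active constraints and decrease them on the others. What is new is how the status of a constraint is decided. Each constraint gets its own \emph{probe}, an ADMM run in which its bound is slightly tightened. For quadratic programs (QPs) the total work is polynomial, with an exponent that does not depend on $k$. To our knowledge, no earlier algorithm combines such a work bound with a parallel time polynomial in $k$, $\log m$ and $\log(M/\varepsilon)$.

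We then show that both costs of this result are needed, up to exponents, for methods that access a general strongly convex objective through the ADMM subproblem (Theorem~\ref{thm:lower}). A single error can force $m^{\Omega(1)}$ solves, even with randomization, so a polylogarithmic latency requires polynomially many solves in parallel. Moreover, $k^{\Omega(1)}$ rounds can be necessary even with far more than $m$ solves per round. The hard instances are not quadratic.

Section~\ref{sec:background} fixes notation and recalls earlier work. Section~\ref{sec:alg} presents the algorithm and its analysis. Section~\ref{sec:parallel} derives parallel running times and proves the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

\section{Background}\label{sec:background}

\subsection{Model Predictive Control}
A linear MPC controller with horizon $N$ and measured state $x_0$ solves
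\begin{equation}\label{eq:mpc}
\begin{aligned}
\minimize_{\{x_t\},\{u_t\}}\quad &\sum_{t=0}^{N-1} c_t(x_t,u_t)+c_N(x_N)\\
\text{subject to}\quad & x_{t+1}=Ax_t+Bu_t,\\
& C_xx_{t+1}\le d_x,\quad C_uu_t\le d_u,
\end{aligned}
\end{equation}
where the constraints hold for $t=0,\dots,N-1$. Each cost is the sum of a convex quadratic in the state and, for $t<N$, a strongly convex quadratic in the input. Problem~\eqref{eq:mpc} is an instance of
\begin{equation}\label{eq:P}
\minimize_w\ f(w)\quad\text{subject to}\quad Gw\le b,
\end{equation}
where $G$ has $m\ge2$ rows and a two-sided bound counts as two rows. The dynamics are either eliminated or included in $f$ as an indicator function.

A \emph{KKT point} of~\eqref{eq:P} is a pair $(w^\star,y^\star)$ such that, with $s^\star=b-Gw^\star$,
\[
-G^\top y^\star\in\partial f(w^\star),\quad s^\star\ge0,\quad y^\star\ge0,\quad (s^\star)^\top y^\star=0 .
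\]
We write $\|v\|_H^2=v^\top Hv$. We call $f$ \emph{$H$-convex}, for $H\succeq0$, if $f-\frac12\|\cdot\|_H^2$ is convex. In a QP, $H$ is the Hessian.

\subsection{ADMM}
With a positive diagonal penalty matrix $\rho$, ADMM for~\eqref{eq:P} reads
\begin{equation}\label{eq:admm}
\begin{aligned}
w^{(n+1)}&=\arg\min_w f(w)+\tfrac12\|Gw-z^{(n)}+\rho^{-1}y^{(n)}\|_\rho^2\\
z^{(n+1)}&=\min\{b,\ Gw^{(n+1)}+\rho^{-1}y^{(n)}\}\\
y^{(n+1)}&=y^{(n)}+\rho\,(Gw^{(n+1)}-z^{(n+1)}).
\end{aligned}
\end{equation}
We call the first line a \emph{$w$-update}. For a QP it is one linear system. We always start from $z^{(0)}=b$ and $y^{(0)}=0$, and we write $s^{(n)}=b-z^{(n)}$. At every iteration, $s^{(n)}$ and $y^{(n)}$ are nonnegative and complementary.

The $w$-update produces a slack $\hat s=b-Gw^{(n+1)}$ and a multiplier $\hat y=y^{(n)}+\rho(s^{(n)}-\hat s)$ that satisfy $-G^\top\hat y\in\partial f(w^{(n+1)})$. If $f$ is $H$-convex, monotonicity of the subdifferential gives
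\begin{equation}\label{eq:mono}
(\hat s-s^\star)^\top(\hat y-y^\star)\ge\|w^{(n+1)}-w^\star\|_H^2\ge0 .
\end{equation}
This inequality is all that our analysis uses about $f$ and $G$.

\subsection{Adaptive ADMM and Warm Starts}
The simplest per-constraint rule multiplies $\rho_i$ by a fixed factor when $z_i$ is at its bound, and divides it by that factor otherwise. It was proposed in~\cite{superadmm}, and a mild version of it is a safeguard in~\cite{zj1}. In~\cite{zj2}, global convergence is proved for bounded rules of this kind when $G$ has full row rank and the updates are rare enough. The period required there depends on the spectrum of the Hessian.

Warm starts of interior point methods are analyzed in terms of the size of the perturbation or of the initial residual~\cite{yw,cgj}. Results on learned warm starts also measure the error in a norm~\cite{so}. For a block active-set method, the number of outer steps is observed in~\cite{ss} to track the change of support, and is proved to be one when the support does not change.

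\section{Multi-parameter ADMM with probes}\label{sec:alg}

The algorithm receives a guess $\mathbb{A}_0\subseteq\{1,\dots,m\}$ of the active set, an integer $k\ge1$ and a number $M>0$. It maintains a penalty matrix $\rho$ and a scale $E$, with initial values $\rho=I$ and $E=M$.

One \emph{phase} runs a probe for every constraint $i$, all in parallel and without communication. Each probe returns ``active'' or ``inactive''. We then set
\begin{equation}\label{eq:rule}
\rho_i\leftarrow\begin{cases}4\rho_i&\text{if probe $i$ returns active}\\ \rho_i/4&\text{otherwise,}\end{cases}
\qquad E\leftarrow E/2 .
\end{equation}
After the last phase, the output $w$ is one $w$-update with penalty $\rho$, from $z=b$ and $y=0$.

The probe of constraint $i$ uses the constants
\[
\Theta=6k,\qquad \bar n=64\,\Theta,\qquad K=\lceil4k\log_2m\rceil
\]
and the tightened bound
\[
b'=b-\sigma e_i,\qquad \sigma=\frac{E}{8\sqrt{\rho_i}} ,
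\]
where $e_i$ is the $i$th unit vector. It has private weights $\omega_1,\dots,\omega_m$, all initially $\Theta/m$. It performs the following \emph{run} $K$ times.
\begin{enumerate}
\item Set $\varrho_j=\rho_j\omega_j$ for $j\notin\mathbb{A}_0$ and $\varrho_j=\rho_j/\omega_j$ for $j\in\mathbb{A}_0$. Take $\bar n$ iterations of~\eqref{eq:admm} with penalty $\varrho$ and bound $b'$, from $z^{(0)}=b'$ and $y^{(0)}=0$.
\item Vote ``active'' if the mean of $y_i^{(1)},\dots,y_i^{(\bar n)}$ is at least $E\sqrt{\rho_i}/8$, and ``inactive'' otherwise.
\item Measure how much the last iterate contradicts the guess:
\begin{equation}\label{eq:q}
q_j=\begin{cases}y_j^{(\bar n)}/(E\sqrt{\rho_j})&j\notin\mathbb{A}_0\\ \sqrt{\rho_j}\,\big(b'_j-z_j^{(\bar n)}\big)/E&j\in\mathbb{A}_0.\end{cases}
\end{equation}
If $q\ne0$, update the weights by
\begin{equation}\label{eq:weights}
\omega\leftarrow\frac{\Theta}{\Theta+1}\Big(\omega+\frac{q}{\|q\|_1}\Big).
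\end{equation}
\end{enumerate}
The probe returns the majority vote, with ties broken arbitrarily. The update~\eqref{eq:weights} keeps $\sum_j\omega_j=\Theta$. The tightened problem may be infeasible, which does not matter, since the iterates are still defined.

A \emph{round} is one ADMM iteration in each of the $m$ probes. A phase takes $\bar nK=O(k^2\log m)$ rounds, during which each probe uses at most $K$ different penalty matrices.

The rationale is as follows. Tightening a constraint with a large slack leaves the solution unchanged, so its multiplier should stay near zero. Tightening a constraint with a large multiplier should not reduce that multiplier. A short run can still vote wrongly, but only if some wrongly guessed constraint has too small a weight. In that case~\eqref{eq:weights} increases the weights of the wrongly guessed constraints, and this cannot happen often.

\subsection{Comparison with Existing Bounds}

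The best general bounds on the number of consecutive linear solves are $O(\sqrt m\log(1/\varepsilon))$ for QPs~\cite{ma} and $\tilde O(\sqrt{n_w}\log(1/\varepsilon))$ for linear programs with $n_w$ variables~\cite{ls}. For linear programs with a banded structure like that of MPC, the total work can be made nearly linear~\cite{dly}, but the method still takes about $\sqrt m$ consecutive steps. Our bound improves on $\sqrt m$ when $k^2\log m\ll\sqrt m$, at the price of more total work.

Several ingredients have precedents. The count of wrong votes is Clarkson's reweighting argument~\cite{clarkson}. His algorithm depends on the number of variables, because it needs every subproblem to have few active constraints. Here only the original problem needs to be close to the guess. Halving an a priori bound on the solution by diagonal rescaling is the idea of Chubanov's method~\cite{chubanov}. A rescaling driven by one convex test per coordinate appears in~\cite{kkmr} for sparse regression. The new step is to give each constraint its own reweighting process, which makes all $m$ decisions reliable at once although no single run can be verified.

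\subsection{Theoretical Analysis}

\begin{definition}
Given a KKT point, the set of \emph{errors} of $\mathbb{A}_0$ is
\[
\mathbb{B}=\{j\notin\mathbb{A}_0:y_j^\star>0\}\cup\{j\in\mathbb{A}_0:s_j^\star>0\}.
\]
\end{definition}

A degenerate constraint, with $s_j^\star=y_j^\star=0$, is never an error.

\begin{assumption}\label{ass}
The function $f$ is closed, proper and convex, and $f+\frac12\|G\cdot\|^2$ is strongly convex. There is a KKT point with $|\mathbb{B}|\le k$, $\|s^\star\|_\infty\le M$ and $\|y^\star\|_\infty\le M$.
\end{assumption}

The first sentence only ensures that every $w$-update has a unique solution. It holds for strongly convex $f$, and for linear $f$ when $G$ has full column rank. We fix a KKT point as in Assumption~\ref{ass} and define its scaled slacks and multipliers,
\[
S_j=\frac{\sqrt{\rho_j}\,s_j^\star}{E},\qquad Y_j=\frac{y_j^\star}{E\sqrt{\rho_j}} .
\]
We will show that the algorithm maintains the invariant
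\begin{equation}\label{eq:inv}
S_j\le1\quad\text{and}\quad Y_j\le1\qquad\text{for all }j.
\end{equation}
A vote or an answer on constraint $i$ is called \emph{wrong} if it is ``active'' while $S_i\ge\frac14$, or ``inactive'' while $Y_i\ge\frac14$.

\begin{proposition}\label{prop:rule}
If~\eqref{eq:inv} holds and no probe returns a wrong answer, then~\eqref{eq:inv} holds after the update~\eqref{eq:rule}.
\end{proposition}
\begin{proof}
The answer ``active'' leaves $Y_i$ unchanged and multiplies $S_i$ by $4$. Since it is not wrong, $S_i<\frac14$ before the update. The answer ``inactive'' is symmetric.
\end{proof}

Next we apply the usual Lyapunov estimate for ADMM~\cite{boyd} to a run, measuring distance to the solution of the \emph{untightened} problem. In a run we write $s^{(n)}=b'-z^{(n)}$, $s^\circ=s^\star-\sigma e_i$ and
\[
V^{(n)}=\tfrac12\|s^{(n)}-s^\circ\|_\varrho^2+\tfrac12\|y^{(n)}-y^\star\|_{\varrho^{-1}}^2 .
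\]

\begin{proposition}\label{prop:lyap}
In every run of probe $i$,
\begin{equation}\label{eq:lyap}
V^{(n+1)}-V^{(n)}\le(\sigma-s_i^\star)\,y_i^{(n+1)}-\sigma y_i^\star .
\end{equation}
\end{proposition}
\begin{proof}
Write $(s,y)$ and $(s^+,y^+)$ for the two iterates and $\Delta s,\Delta y$ for their differences. Let $\hat s=b'-Gw^{(n+1)}$ and $\hat y=y+\varrho(s-\hat s)$. The $y$-update gives
\[
\hat s=s^+-\varrho^{-1}\Delta y,\qquad \hat y=y^+-\varrho\,\Delta s .
\]
Since $s^\circ=b'-Gw^\star$, inequality~\eqref{eq:mono} becomes $(\hat s-s^\circ)^\top(\hat y-y^\star)\ge0$. Expanding it, we get
\begin{multline*}
(s^+-s^\circ)^\top\varrho\,\Delta s+(y^+-y^\star)^\top\varrho^{-1}\Delta y\\
\le(s^+-s^\circ)^\top(y^+-y^\star)+\Delta s^\top\Delta y .
\end{multline*}
By convexity, the left side is at least $V^{(n+1)}-V^{(n)}$. By complementarity, $\Delta s^\top\Delta y=-(s^+)^\top y-s^\top y^+\le0$, and
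\begin{multline*}
(s^+-s^\circ)^\top(y^+-y^\star)\\
=-(s^+)^\top y^\star-(s^\star)^\top y^++\sigma(y_i^+-y_i^\star).
\end{multline*}
All terms of the two inner products on the right are nonnegative. Dropping all of them except $s_i^\star y_i^+$ gives~\eqref{eq:lyap}.
\end{proof}

The following proposition is the key step. It shows that a wrong vote reveals information about the errors.

\begin{proposition}\label{prop:wrong}
Suppose that~\eqref{eq:inv} holds and that a run votes wrongly. Then $q\ne0$ and
\begin{equation}\label{eq:key}
\sum_{j\in\mathbb{B}}\frac{q_j}{\omega_j}\ge\|q\|_1 .
\end{equation}
\end{proposition}
\begin{proof}
Let $\bar Y$ be the mean of $y_i^{(n)}/(E\sqrt{\rho_i})$ over $n=1,\dots,\bar n$. Summing~\eqref{eq:lyap} gives
\[
\frac{V^{(\bar n)}-V^{(0)}}{E^2}\le\bar n\Big[\big(\tfrac18-S_i\big)\bar Y-\tfrac18Y_i\Big].
\]
If the wrong vote is ``active'', then $S_i\ge\frac14$, $Y_i=0$ and $\bar Y\ge\frac18$. If it is ``inactive'', then $Y_i\ge\frac14$, $S_i=0$ and $\bar Y<\frac18$. In both cases the bracket is at most $-\frac1{64}$, so
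\begin{equation}\label{eq:upper}
(V^{(\bar n)}-V^{(0)})/E^2\le-\Theta .
\end{equation}

We now bound the same quantity from below. For a slack and a multiplier $(s_j,y_j)$, let $(p_j,q_j)$ be the pair
\[
\big(\sqrt{\rho_j}\,s_j/E,\ \ y_j/(E\sqrt{\rho_j})\big)
\]
if $j\notin\mathbb{A}_0$, and the same pair in reverse order if $j\in\mathbb{A}_0$. Let $(p,q)$ correspond to the last iterate, in agreement with~\eqref{eq:q}. Let $(p^\circ,q^\circ)$ correspond to $(s^\circ,y^\star)$. The initial iterate corresponds to zero. By the choice of $\varrho$,
\begin{multline*}
\frac{V^{(\bar n)}-V^{(0)}}{E^2}=\sum_j\frac{\omega_j}{2}\big[(p_j-p_j^\circ)^2-(p_j^\circ)^2\big]\\
+\sum_j\frac{q_j^2}{2\omega_j}-\sum_j\frac{q_jq_j^\circ}{\omega_j}.
\end{multline*}
The tightening lowers one scaled slack by $\frac18$. Hence~\eqref{eq:inv} gives $|p_j^\circ|\le1$ and $q_j^\circ\le1$ for all $j$, and the definition of $\mathbb{B}$ gives $q_j^\circ\le0$ for $j\notin\mathbb{B}$. The first sum is thus at least $-\Theta/2$. The second is at least $\|q\|_1^2/(2\Theta)$ by the Cauchy--Schwarz inequality. Since $q\ge0$, the third is at most $\sum_{j\in\mathbb{B}}q_j/\omega_j$. Together with~\eqref{eq:upper}, this yields
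\[
\sum_{j\in\mathbb{B}}\frac{q_j}{\omega_j}\ge\frac\Theta2+\frac{\|q\|_1^2}{2\Theta}.
\]
The right side is positive and at least $\|q\|_1$.
\end{proof}

\begin{proposition}\label{prop:majority}
If~\eqref{eq:inv} holds, no probe returns a wrong answer.
\end{proposition}
\begin{proof}
Fix a probe and let $U=\sum_{j\in\mathbb{B}}\ln\omega_j$. Each weight starts at $\Theta/m$ and never exceeds $\Theta$, so over all runs $U$ increases by at most $k\ln m$. The update~\eqref{eq:weights} changes $U$ by
\[
\ln\prod_{j\in\mathbb{B}}\Big(1+\frac{q_j}{\omega_j\|q\|_1}\Big)-|\mathbb{B}|\ln\Big(1+\frac1\Theta\Big).
\]
The subtracted term is at most $k/\Theta=\frac16$. The product is always at least $1$, and by~\eqref{eq:key} it is at least $2$ after a wrong vote. If $W$ votes are wrong, then $W\ln2\le k\ln m+K/6$, and so
\[
W\le k\log_2m+\frac{K}{6\ln2}\le\frac K4+0.241K<\frac K2 .
\]
Hence the majority vote is not wrong.
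\end{proof}

We can now state our main result. Let $\gamma$ be the smallest positive entry of $s^\star+y^\star$, or $\gamma=M$ if there is none.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. After $\ell$ phases, which take $384\,k\lceil4k\log_2m\rceil\,\ell$ rounds, the penalties satisfy
\begin{equation}\label{eq:main}
\sqrt{\rho_j}\,s_j^\star\le2^{-\ell}M,\qquad y_j^\star/\sqrt{\rho_j}\le2^{-\ell}M
\end{equation}
for all $j$. Moreover:
\begin{enumerate}
\item[(i)] If $f$ is $H$-convex, the output satisfies
\[
\|w-w^\star\|_H\le\tfrac12\sqrt m\;2^{-\ell}M .
\]
\item[(ii)] If $\ell>\log_2(M/\gamma)$, the set $\mathbb{A}=\{j:\rho_j>1\}$ contains every $j$ with $y_j^\star>0$ and no $j$ with $s_j^\star>0$. Hence $w^\star$ minimizes $f$ subject to $G_{\mathbb{A}}w=b_{\mathbb{A}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The invariant~\eqref{eq:inv} holds initially by the choice of $M$, and Propositions~\ref{prop:rule} and~\ref{prop:majority} preserve it. Since $E=2^{-\ell}M$, this is~\eqref{eq:main}.

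In the final $w$-update we have $\hat y=-\rho\hat s$. By~\eqref{eq:mono} and complementarity,
\begin{equation}\label{eq:out}
\begin{aligned}
\|w-w^\star\|_H^2&\le-\|\hat s\|_\rho^2+\hat s^\top(\rho s^\star-y^\star)\\
&\le\tfrac14\|\rho s^\star-y^\star\|_{\rho^{-1}}^2\le\tfrac14mE^2,
\end{aligned}
\end{equation}
which proves (i).

For (ii), note that $E<\gamma$. If $y_j^\star>0$, then $\sqrt{\rho_j}\ge\gamma/E>1$. If $s_j^\star>0$, then $\sqrt{\rho_j}\le E/\gamma<1$. Thus $(w^\star,y^\star_{\mathbb{A}})$ satisfies the optimality conditions of the equality-constrained problem.
\end{proof}

We add four remarks. First, part (ii) gives identification in $O(k^2\log m\,\log(2M/\gamma))$ rounds, whatever the tolerance. For strongly convex $f$, one equality-constrained solve then returns $w^\star$ exactly. Part (ii) also applies to linear programs. If the optimal basis is primal and dual nondegenerate, it is recovered from any guess that differs from it in at most $k$ indices.

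Second, the local rate of~\cite{zj1} can be obtained by using the entrywise power $\rho^\ell$ in the final $w$-update. The bounds on $\sqrt{\rho_j}$ in the proof of (ii), together with~\eqref{eq:out}, give an error of at most $\frac12\sqrt m\,M(2^{-\ell}M/\gamma)^\ell$. This decays like $2^{-\ell^2+O(\ell)}$, for arbitrary $G$.

Third, the guess may be empty. Then $k$ only has to bound the number of positive multipliers, so the theorem is also an output-sensitive bound for a cold start.

Finally, for strongly convex $f$ the value of $k$ need not be known. We can run copies with $k=1,2,4,\dots$ up to $2m$ side by side, solve the equality-constrained problem after each phase of each copy, and keep the feasible point of lowest cost. This point equals $w^\star$ from the moment that a copy with $k\ge|\mathbb{B}|$ reaches case (ii).

\section{Parallel Implementation}\label{sec:parallel}

\subsection{Running Time}

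We count exact arithmetic operations and comparisons. The entries of $\rho$ are powers of $4$, so no square roots have to be computed. We use two known results. An $n\times n$ matrix can be inverted in parallel time $O(\log^2n)$ with polynomial work~\cite{csanky}. An unconstrained linear-quadratic control problem with horizon $N$ and fixed stage dimensions can be solved in parallel time $O(\log N)$ with $O(N)$ work~\cite{sarkka}.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, let $k\le m$ and $0<\varepsilon\le M$, and put $L=\log(mM/\varepsilon)$. A point with $\|w-w^\star\|_H\le\varepsilon$ can be computed deterministically:
\begin{enumerate}
\item[(i)] for a QP with $n_w$ variables and Hessian $H\succ0$, in parallel time $O(k^2L\log m\,\log^2(m+n_w))$ and with work $L\cdot\mathrm{poly}(m,n_w)$;
\item[(ii)] for the MPC problem~\eqref{eq:mpc} with fixed stage dimensions and cost Hessian $H$, in parallel time $O(k^2L\log^2N)$ and with work $O(k^2LN^2\log N)$.
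\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $O(k^2L\log m)$ rounds suffice. In each round, each of the $m$ probes performs one $w$-update, a bounded number of products with $G$ or $G^\top$, and $O(m)$ further operations of depth $O(\log m)$. In (i), the $w$-update is a linear system with matrix $H+G^\top\varrho G$. In (ii), it is an unconstrained linear-quadratic control problem, and $m=O(N)$.
\end{proof}

The plant in (ii) may be unstable, and the active constraints may be linearly dependent. The plant affects the bound only through its dimensions and $\log M$.

\subsection{Lower Bounds}

One may ask whether the $m$ probes could be replaced by a few, and whether more parallelism could remove the factor $k^2$. We answer both questions for methods that access $f$ only through $w$-updates, as ours does. Such a method may choose $\rho$, $z$ and $y$ freely in each $w$-update, use randomness, and perform unlimited other computation. The $w$-updates of a round may depend on the answers of all earlier rounds.

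\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large and $T=\lfloor m^{1/34}\rfloor$. Consider Problem~\eqref{eq:P} with $G=-I$, $b=0$ and $\mathbb{A}_0=\emptyset$, where $f$ is $H$-convex for $H=m^{-3}I$ and Assumption~\ref{ass} holds with $M=m$ and $\gamma\ge1/m$. In each of the following cases, there is such a problem on which the output of the method has $\|w-w^\star\|_H>m^{-2}$ with probability at least $\frac12$.
\begin{enumerate}
\item[(a)] The method performs fewer than $T$ $w$-updates in total. Here the problem can be chosen with $k=1$.
\item[(b)] The method uses fewer than $T$ rounds, with at most $2^T$ $w$-updates in each. Here $k\le m$.
\end{enumerate}
\end{theorem}

Our algorithm solves the problems in (a) in $O(\log^2m)$ rounds. The proof hides a chain of random pieces in the conjugate of $f$, in the manner of lower bounds for parallel gradient methods~\cite{nemirovski,bjlls}. The additional difficulty is that a $w$-update is an exact proximal step in an arbitrary diagonal metric. We use two kinds of hidden coordinates: one masks the rest of the chain where the metric is stiff, and the other where it is soft.

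\begin{proof}
Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and let $\one_J$ be the indicator vector of a set $J$. Put
\begin{gather*}
\delta=\pi_X=T^{-2},\qquad \pi_Y=T^{-11},\qquad P=T^8,\\
\alpha=T^{-16},\qquad \mu=m^{-3},\qquad \Gamma_t=6-t/T .
\end{gather*}

\emph{Step 1: the random problem.}
Let $F_1=\{1,\dots,m\}$. For $t=1,\dots,T$, independently place each $l\in F_t$ in $X_t$ with probability $\pi_X$, in $Y_t$ with probability $\pi_Y$, and in $F_{t+1}$ otherwise. We call these choices the labels of step $t$. For $q\in\mathbb{R}^m$, define the convex functions
\begin{align*}
g_t(q)&=\Gamma_t\Big(\sum_{l\notin F_t}q_l^++\frac1{\pi_X}\sum_{l\in X_t}q_l^+\Big)+\frac P2\sum_{l\in Y_t}q_l^-,\\
\Lambda_t(q)&=P\sum_{r\le t}\one_{Y_r}^\top q,\\
\psi_t(q)&=2-t/T-3\,\one^\top q+\Lambda_t(q)+g_t(q).
\end{align*}
Let $Q=\{q:\|q\|_2\le2,\ q_l\le\alpha\text{ for all }l\}$.

In case (a), let $J=\{j\}$ for an independent uniform index $j$, and let $Q'$ be $Q$ with the constraint $q_j\le\alpha$ removed. In case (b), let $J=F_{T+1}$ and $Q'=Q$. Set
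\[
w^\star=\one-\one_J+P\sum_{r\le T}\one_{Y_r},\qquad \psi_\star(q)=(w^\star)^\top q .
\]
Let $\varphi=\max\{\psi_\star,\psi_1,\dots,\psi_T\}$ on $Q'$ and $\varphi=+\infty$ elsewhere. The objective is
\[
f(w)=\varphi^*(w)+\tfrac\mu2\|w\|^2,
\]
where $\varphi^*$ is the convex conjugate.

Call the problem \emph{valid} if $J\subseteq F_{T+1}$ and $|F_{T+1}|\ge m/2$. Each index leaves the sets $F_t$ with probability at most $2/T$, so the problem is valid with probability $1-O(1/T)$.

For a valid problem let $y^\star=\one_J/|J|$. Then $\psi_\star(y^\star)=0$ and $\psi_t(y^\star)\le-1$ for all $t$. All pieces are $2P$-Lipschitz in the $1$-norm, and $\|\mu w^\star\|_1\le2P/m^2$. Hence $\psi_\star$ is the only maximal piece at $y^\star-\mu w^\star$, and this point is interior to $Q'$. It follows that $w^\star\in\partial\varphi(y^\star-\mu w^\star)$, that is, $y^\star\in\partial f(w^\star)$. Since $w^\star\ge0$ vanishes exactly on $J$, the pair $(w^\star,y^\star)$ is a KKT point. It has $\mathbb{B}=J$ and satisfies the stated bounds on $M$ and $\gamma$.

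\emph{Step 2: a simulated execution.}
The optimality condition of a $w$-update shows that its answer is $w=D(c-q)$, where $D=(\rho+\mu I)^{-1}$, $c=y-\rho z$, and
\begin{equation}\label{eq:prox}
q=\arg\min_{q'}\ \varphi(q')+\tfrac12\|q'-c\|_D^2 .
\end{equation}
Fix the random seed of the method. In case (a), regard each $w$-update as a round. In the \emph{simulation}, we answer round $t$ by~\eqref{eq:prox} with $\varphi$ replaced by $\max_{r\le t}\psi_r$ restricted to $Q$. The queries of round $t$ then depend only on the labels before step $t$. Their answers depend only on the labels up to step $t$.

We claim that, with probability $1-o(1)$, every simulated answer $q$ of every round $t$ satisfies
\begin{equation}\label{eq:claim}
\psi_\star(q)\le\psi_t(q)\quad\text{and}\quad\psi_r(q)\le\psi_t(q)\ \text{ for all }r>t.
\end{equation}
We use the following Chernoff bound. Let $Z$ be a sum of independent variables with values in $[0,T^{-5}]$. Markov's inequality applied to $\exp(\pm\delta T^5Z)$ gives
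\begin{equation}\label{eq:chernoff}
|Z-\mathbb{E}Z|\le\delta\,\mathbb{E}Z+\delta,
\end{equation}
except with probability $2e^{-T}$.

\emph{Step 3: the current piece is large.}
Fix a query of round $t$, with answer $q$, and let $a=\sum_lq_l^+$. In the optimality conditions of the simulated problem, let $\lambda\in[0,1]$ be the weight of the piece $\psi_t$ and let $\nu\ge0$ be the multiplier of $\frac12\|q\|_2^2\le2$. The earlier pieces depend on a coordinate $l\in F_t$ only through the common term $-3\,\one^\top q$. Hence, with $\beta_l=D_lc_l+3$, the value $q_l$ minimizes
\[
\tfrac12(D_l+\nu)x^2-\beta_lx+\lambda h_l(x)\qquad\text{over }x\le\alpha .
\]
Here $h_l(x)=\Gamma_tx^+/\pi_X$ for $l\in X_t$, $h_l(x)=\max\{Px,Px/2\}$ for $l\in Y_t$, and $h_l=0$ otherwise. Each $h_l$ is nondecreasing, so
\[
q_l^+\le u_l(\nu):=\min\{\alpha,\ \beta_l^+/(D_l+\nu)\}.
\]

Call $l\in F_t$ \emph{stiff} if $\beta_l\ge6\lambda T^4$ and \emph{soft} otherwise. If $l\in X_t$ is stiff, the slope of $\lambda h_l$ is at most $\delta\beta_l$, so $q_l\ge(1-\delta)u_l(\nu)$. If $l\in Y_t$ is soft and $\beta_l>0$, then $\beta_l\le\lambda P/4$, and
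\[
q_l^-=\frac{\lambda P/2-\beta_l}{D_l+\nu}\ge\frac{\lambda P}{4(D_l+\nu)}\ge\frac{T^4}{24}u_l(\nu).
\]
In this case $\frac P2q_l^-\ge6u_l(\nu)/\pi_Y$ for $T\ge288$. If $\beta_l\le0$, then $u_l(\nu)=0$.

Let $\zeta_l=\one_{X_t}(l)/\pi_X$ for stiff $l$ and $\zeta_l=\one_{Y_t}(l)/\pi_Y$ for soft $l$. We have shown that
\begin{equation}\label{eq:gt}
g_t(q)\ge\Gamma_t\sum_{l\notin F_t}q_l^++(1-\delta)\Gamma_t\sum_{l\in F_t}u_l(\nu)\zeta_l .
\end{equation}
The multipliers $\lambda$ and $\nu$ depend on the labels of step $t$, so we bound the last sum uniformly in both. Condition on the earlier labels. As $\lambda$ varies, there are at most $m+1$ partitions into stiff and soft indices. The function $u(\nu)=\sum_{l\in F_t}u_l(\nu)$ is continuous and nonincreasing, with $u(0)\le m\alpha$ and $u(\infty)=0$. Hence there is a grid of at most $m+1$ points in $[0,\infty]$ such that each $\nu$ has a grid point $\nu'\ge\nu$ with $u(\nu')\ge u(\nu)-\alpha$.

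For a fixed partition and grid point, the variables $u_l(\nu')\zeta_l$ are independent, have mean $u_l(\nu')$, and are at most $\alpha/\pi_Y=T^{-5}$. Suppose that~\eqref{eq:chernoff} holds for all of these at most $(m+1)^2$ sums. Since each $u_l$ is nonincreasing,
\[
\sum_{l\in F_t}u_l(\nu)\zeta_l\ge\sum_{l\in F_t}u_l(\nu')\zeta_l\ge(1-\delta)u(\nu)-2\delta .
\]
With~\eqref{eq:gt}, $q_l^+\le u_l(\nu)$ and $\Gamma_t\le6$, this gives
\begin{equation}\label{eq:large}
g_t(q)\ge(\Gamma_t-12\delta)\,a-12\delta .
\end{equation}

\emph{Step 4: the later pieces are small.}
Let $r>t$ and condition on the labels before step $r$, which determine $q$. Since $q_l^+\le\alpha$, we can apply~\eqref{eq:chernoff} to $\sum_{l\in X_r}q_l^+/\pi_X$ and to $\sum_{l\in Y_r}q_l^+/\pi_Y$. Each is then at most $(1+\delta)\sum_{l\in F_r}q_l^++\delta$. Since $P\pi_Y=T^{-3}$, summing the second bound over $r$ yields
\[
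P\sum_{r>t}\sum_{l\in Y_r}q_l^+\le2\delta a+\delta .
\]
On $Y_r$, the term $\frac P2q_l^-$ of $g_r$ is outweighed by the term $-Pq_l^-$ of $\Lambda_r$. Hence
\[
\Lambda_r(q)-\Lambda_t(q)+g_r(q)\le(\Gamma_r+8\delta)\,a+7\delta .
\]
Combining this with~\eqref{eq:large} and $\Gamma_r\le\Gamma_t-1/T$, we obtain
\[
\psi_r(q)-\psi_t(q)\le(20\delta-1/T)(a+1)\le0 .
\]
Similarly, $\psi_\star(q)\le\Lambda_t(q)+(1+2\delta)a+\delta$, while~\eqref{eq:large} and $\Gamma_t\ge5$ give
\[
\psi_t(q)\ge1-3a+\Lambda_t(q)+(5-12\delta)a-12\delta .
\]
Thus $\psi_\star(q)-\psi_t(q)\le(14\delta-1)(a+1)\le0$.

Over all queries, we have used~\eqref{eq:chernoff} at most $T2^T((m+1)^2+2T)$ times. Each use fails with probability at most $2e^{-T}$, and $m<(T+1)^{34}$. This proves the claim~\eqref{eq:claim}.

\emph{Step 5: conclusion.}
In case (a), a simulated answer has at most $4/\alpha^2$ entries equal to $\alpha$, and the simulation is independent of $j$. So all answers have $q_j<\alpha$, except with probability $4T/(\alpha^2m)\le4/T$. By convexity, removing this inactive constraint does not change them.

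In both cases, therefore, each answer is optimal over $Q'$ for the simulated objective. By~\eqref{eq:claim}, the true objective in~\eqref{eq:prox} agrees with the simulated one at the answer, and it is nowhere smaller. So with probability $1-o(1)$, the real execution coincides with the simulation.

The simulated output $w$ does not depend on the labels of step $T$. If $\|w-w^\star\|_H\le m^{-2}$, then $\|w-w^\star\|_2<\frac12$, which forces $Y_T=\{l\in F_T:w_l>2\}$. Given the earlier labels, this has probability at most $(1-\pi_Y)^{|F_T|}$, which is $o(1)$ when $|F_T|\ge m/2$. The method thus succeeds with probability $o(1)$ on a random valid problem, for every seed. Averaging over the seed gives a valid problem on which it fails with probability at least $\frac12$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that an active set with at most $k$ errors is by itself a useful warm start. Given $k$ and a bound on the optimal slacks and multipliers, multi-parameter ADMM with one probe per constraint solves a strongly convex problem with a KKT point in a number of rounds that is quadratic in $k$ and polylogarithmic in the size and the accuracy. For general objectives accessed through $w$-updates, neither the parallelism nor the polynomial dependence on $k$ can be avoided.

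The result is a complexity bound in exact arithmetic. Its constants are large, we have not tested the algorithm numerically, and it does not cover the residual-based rule of~\cite{zj1}. The exponents in Theorems~\ref{thm:main} and~\ref{thm:lower} are far apart, and Theorem~\ref{thm:lower} says nothing about quadratic objectives. The most useful next step would be to let the probes share their factorizations, so that the work for MPC becomes nearly linear in the horizon.

\begin{thebibliography}{99}

\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 3(1), 2011.

\bibitem{osqp} B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd. OSQP: an operator splitting solver for quadratic programs. \emph{Math. Program. Comput.}, 12(4), 2020.

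\bibitem{zj1} A. Zaupa and M. Johansson. An adaptive multi-parameter ADMM algorithm for embedded MPC. arXiv:2609.12992, 2026.

\bibitem{qpoases} H. J. Ferreau, C. Kirches, A. Potschka, H. G. Bock, and M. Diehl. qpOASES: a parametric active-set algorithm for quadratic programming. \emph{Math. Program. Comput.}, 6(4), 2014.

\bibitem{ma} R. D. C. Monteiro and I. Adler. Interior path following primal-dual algorithms. Part II: Convex quadratic programming. \emph{Math. Program.}, 44, 1989.

\bibitem{superadmm} P. C. N. Verheijen, D. Goswami, and M. Lazar. SuperADMM: Solving quadratic programs faster with dynamic weighting ADMM. arXiv:2506.11608, 2025.

\bibitem{zj2} A. Zaupa and M. Johansson. Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827, 2026.

\bibitem{yw} E. A. Y{\i}ld{\i}r{\i}m and S. J. Wright. Warm-start strategies in interior-point methods for linear programming. \emph{SIAM J. Optim.}, 12(3), 2002.

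\bibitem{cgj} Y. Chen, P. Goulart, and C. Jones. A warmstarting technique for general conic optimization in interior point methods. arXiv:2512.00693, 2025.

\bibitem{so} S. Sakaue and T. Oki. Rethinking warm-starts with predictions: Learning predictions close to sets of optimal solutions for faster L-/L$^\natural$-convex function minimization. arXiv:2302.00928, 2023.

\bibitem{ss} T. Schmelzer and M. Stoll. Non-negative conjugate gradients. arXiv:2607.22121, 2026.

\bibitem{ls} Y. T. Lee and A. Sidford. Path finding methods for linear programming. In \emph{Proc. FOCS}, 2014.

\bibitem{dly} S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In \emph{Proc. STOC}, 2021.

\bibitem{clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.

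\bibitem{chubanov} S. Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Math. Program.}, 153, 2015.

\bibitem{kkmr} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In \emph{Proc. COLT}, 2024.

\bibitem{csanky} L. Csanky. Fast parallel matrix inversion algorithms. \emph{SIAM J. Comput.}, 5(4), 1976.

\bibitem{sarkka} S. S\"arkk\"a and \'A. F. Garc\'ia-Fern\'andez. Temporal parallelization of dynamic programming and linear quadratic control. \emph{IEEE Trans. Autom. Control}, 68(2), 2023.

\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10(4), 1994.

\bibitem{bjlls} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{Proc. NeurIPS}, 2019.

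\end{thebibliography}

\end{document}
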